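\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathrm{IR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Limits on the Oracle Gains from Inclusive Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inclusive Ridge (IR) is iterated Tikhonov regularization with a real order $\eta>0$, and it is known to improve generically on oracle-tuned ridge. We determine how large the improvement can be. The setting is coefficient risk under a fixed full-rank design and white noise. Taking the worst case over all dimensions, signals and noise levels, we find an exact formula for the ratio of oracle ridge risk to oracle IR risk in terms of the condition number $K$ of $X^\top X$. It is asymptotic to $K^2/(4\log^2K)$. We also find the exact worst-case ratio when ridge is replaced by the one-parameter exponential limit of IR, that is, gradient flow. This second formula changes form at $K\approx2.297$ and increases to $2$, so the second parameter is worth exactly a factor of two over the limit. Against orders $\eta\ge1$, and against every nonstationary iterated Tikhonov schedule, the best constant valid for all designs lies between $1.203$ and $1.21$. In particular, optimally stopped gradient flow has at most $1.21$ times the risk of oracle ridge for every fixed signal, where the earlier comparison gives $1.6862$. When the noise variance is known, the gains in our lower bounds are also approached by plug-in tuning.
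\end{abstract}

\section{Introduction}

Ridge regression \cite{Hoerl1970} multiplies the least-squares coefficient in a direction with squared singular value $s$ by $s/(s+\zeta)$. Vasilaky and Vasilaky \cite{Vasilaky2026} embed it in the Inclusive Ridge (IR) family
\begin{equation}\label{eq:ir}
f_{\zeta,\eta}(s)=1-\left(\frac{\zeta}{\zeta+s}\right)^\eta,\qquad \zeta>0,\quad\eta>0.
\end{equation}
Integer orders give iterated Tikhonov regularization \cite{Engl1996}, and letting $\eta\to\infty$ with $\eta/\zeta\to t$ gives the exponential filter $1-e^{-ts}$ of gradient flow. They prove that, for a design with two distinct singular values and almost every signal, an interior ridge optimum can be improved by moving $\eta$ away from one.

That argument is local and does not say how large the improvement can be. Their experiments raise a second question. The exponential limit is the best filter they find for the Phillips problem, and in tomography the finite orders they test beat it by at most about one percent. Since the limit has only one parameter, it is unclear what the second parameter is worth.

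We answer both questions for coefficient risk under a fixed design of full column rank. Consider all problems, of any dimension, in which $X^\top X$ has condition number at most $K$. Let $\Lambda(K)$ be the supremum of the factor by which oracle IR improves on oracle ridge, and let $\Gamma(K)$ be the corresponding supremum for the oracle exponential filter. Proposition~\ref{prop:ridge} gives $\Lambda(K)$ exactly and shows that $\Lambda(K)\sim K^2/(4\log^2K)$. Our main result, Proposition~\ref{prop:exp}, is
\begin{equation}\label{eq:Gamma}
\Gamma(K)=
\begin{cases}
\left[1+(K-1)K^{-K/(K-1)}\right]^2,&1<K\le K_0,\\[6pt]
\displaystyle1+\frac{K-1}{K}\left(\frac{K-1}{K-2}\right)^{1-2/K},&K>K_0,
\end{cases}
\end{equation}
where $K_0\approx2.297$ solves $K^{-K/(K-1)}=(K-2)/(K-1)$. Thus $\Gamma(K)=2-K^{-2}+O(K^{-3})$. The gain over ridge is unbounded, but the exponential filter always captures it to within a factor of two. That factor can be approached only with the orders $\eta<1$ that IR adds to the classical iteration. For $\eta\ge1$ the best constant lies between $1.203$ and $1.21$, even if each iteration has its own penalty (Proposition~\ref{prop:classical}).

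The closest earlier results are those of Ali, Kolter and Tibshirani \cite{Ali2019}. They show that gradient flow at time $1/\zeta$ has at most $1.6862$ times the risk of ridge with penalty $\zeta$. For optimal tuning they obtain $1.2147$, but only after averaging the signal over a spherical prior. Our optimal-tuning constant $1.21$ holds for each signal and is within $0.6\%$ of the best possible. Like them, we compare filters direction by direction; the improvement comes from randomizing the stopping time. That ridge can lose an unbounded factor is well known, from saturation \cite{Engl1996} and from comparison with principal components \cite{Dhillon2013}. For random designs, gradient descent dominates ridge \cite{Wu2025} and principal component regression dominates monotone filters \cite{Kim2026}, under distributional assumptions and with unspecified constants. A factor of two also bounds the gain from averaging nested least-squares models; see \cite[Theorem~1]{Xu2022} and the further analysis in \cite{Cui2026}. IR is a gamma average of exponential filters, so our limiting constant is an analogue of that bound. We know of no earlier exact formula in terms of the condition number.

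\section{Oracle risk and the gain over ridge}

\subsection{Model and comparison principles}

As in \cite{Vasilaky2026}, let
\[
y=X\beta+\varepsilon,\qquad\varepsilon\sim N(0,\sigma_\varepsilon^2I_n),\qquad\sigma_\varepsilon^2>0,
\]
where $X=\sum_{j=1}^p\sigma_ju_jv_j^\top\in\R^{n\times p}$ has singular values $\sigma_1\ge\dots\ge\sigma_p>0$. Fix a target $\beta_0\ne\beta$, and put $s_j=\sigma_j^2$, $a_j=v_j^\top(\beta-\beta_0)$ and $z_j=u_j^\top(y-X\beta_0)$. A filter is a function $f:(0,\infty)\to[0,1]$, and we always write $r=1-f$. The estimator $\widehat\beta_f=\beta_0+\sum_jf(s_j)(z_j/\sigma_j)v_j$ has coefficient risk
\begin{equation}\label{eq:risk}
R(f)=\E\|\widehat\beta_f-\beta\|^2=\sum_{j=1}^p\left[a_j^2r(s_j)^2+\frac{\sigma_\varepsilon^2}{s_j}f(s_j)^2\right].
\end{equation}
Let $R_1^*$, $R_\infty^*$ and $R_\IR^*$ be the infima of $R$ over ridge, exponential and IR filters. They are positive because $\beta\neq\beta_0$. For $K>1$ define
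\[
\Lambda(K)=\sup\frac{R_1^*}{R_\IR^*},\qquad\Gamma(K)=\sup\frac{R_\infty^*}{R_\IR^*},
\]
where the suprema run over all $n$, $p$, $\beta\ne\beta_0$, $\sigma_\varepsilon^2$ and $X$ with $s_1/s_p\le K$. Rescaling $(X,y)$ only reparameterizes each family, so we may assume that every $s_j$ lies in $[1,K]$.

Two kinds of filters are pointwise limits of \eqref{eq:ir}, and therefore have risk at least $R_\IR^*$. The first are the exponential filters. The second are the constants: if $0<x<1$ and $\zeta=x^{1/\eta}$, then $r(s)=x(\zeta+s)^{-\eta}\to x$ as $\eta\to0$. Optimizing over $x$ gives
\begin{equation}\label{eq:constant}
\inf_{f\in\IR}\left[A\,r(1)^2+B\,f(K)^2\right]\le\frac{AB}{A+B},\qquad A,B>0.
\end{equation}

All our lower bounds use the following construction.

\begin{lemma}[Realizing spectral weights]\label{lem:realize}
Let $d_1,\dots,d_\ell>0$ be distinct, let $A_i,B_i\ge0$ with some $A_i>0$, and put
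\[
Q(f)=\sum_{i=1}^\ell\left[A_ir(d_i)^2+B_if(d_i)^2\right].
\]
For every integer $N\ge1$ there is a problem with spectrum $\{d_1,\dots,d_\ell\}$ such that $0\le R(f)-Q(f)\le N^{-1}\sum_id_i^{-1}$ for every filter $f$.
\end{lemma}
\begin{proof}
Take $\sigma_\varepsilon^2=1/N$. Give the eigenvalue $d_i$ of $X^\top X$ multiplicity $\lfloor NB_id_i\rfloor+1$, and give $\beta-\beta_0$ squared norm $A_i$ in that eigenspace. Now apply \eqref{eq:risk}.
\end{proof}

For upper bounds on $R_\infty^*$ we use a random time $T\in[0,\infty]$, where $T=\infty$ stands for the least-squares limit. Suppose that
\begin{equation}\label{eq:cert}
\E e^{-2Ts}\le C\,r(s)^2\qquad\text{and}\qquad\E(1-e^{-Ts})^2\le C\,f(s)^2
\end{equation}
at every $s=s_j$. An infimum is at most an average, so \eqref{eq:risk} gives $R_\infty^*\le CR(f)$. The randomization is only a device of proof; $R_\infty^*$ is an infimum over deterministic times.

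\subsection{How much can the second parameter improve upon ridge?}

For $0\le x\le1$, let $c_K(x)$ be the positive root $c$ of
\begin{equation}\label{eq:root}
c\,(1-x+x^K)+(K-1)c^2(1-x)x^K=1,
\end{equation}
and set
\[
\Lambda_-(K)=\frac{4K}{(1+\sqrt K)^2},\qquad\Lambda_+(K)=\max_{0\le x\le1}c_K(x)^2.
\]
Both quantities are at least one.

\begin{proposition}[Exact gain over ridge]\label{prop:ridge}
For every $K>1$,
\[
\Lambda(K)=\max\{\Lambda_-(K),\Lambda_+(K)\}.
\]
For $K\ge4$ the maximum is $\Lambda_+(K)$, and $\Lambda(K)\sim K^2/(4\log^2K)$ as $K\to\infty$.
\end{proposition}
\begin{proof}
Write $g(s)=s/(\lambda+s)$ for a ridge filter and $\rho=1-g$. Direct calculation gives
\begin{gather}
\rho(K)+g(1)+(K-1)\rho(K)g(1)=1,\label{eq:curve}\\
\omega:=\rho(1)+g(K)-1=\frac{(K-1)\lambda}{(\lambda+1)(\lambda+K)}\le\frac{\sqrt K-1}{\sqrt K+1},\label{eq:omega}
\end{gather}
with equality in \eqref{eq:omega} at $\lambda=\sqrt K$.

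\emph{Step 1: upper bound.} Fix an IR filter $f$. The maxima of $\rho/r$ and of $g/f$ over $[1,K]$ are continuous in $\lambda$. As $\lambda\to0$ only the first tends to zero, and as $\lambda\to\infty$ only the second does. Choose $\lambda$ so that they have a common value $c$, attained at $s_b$ and $s_v$ respectively. Then $R_1^*\le c^2R(f)$, and we may assume $c>1$. The odds
\[
o(s)=f(s)/r(s)=(1+s/\zeta)^\eta-1
\]
vanish at zero. They are concave if $\eta<1$ and convex if $\eta\ge1$.

Suppose $\eta<1$. Since $\rho(s_b)>r(s_b)$ and $g(s_v)>f(s_v)$, we have $o(s_b)/s_b>1/\lambda>o(s_v)/s_v$. Concavity forces $s_b<s_v$, so $r(s_b)+f(s_v)\ge1$. By \eqref{eq:omega},
\[
c\le c\,[r(s_b)+f(s_v)]=\rho(s_b)+g(s_v)\le\rho(1)+g(K)\le\sqrt{\Lambda_-(K)}.
\]

Suppose $\eta\ge1$. Then $\nu(s)=so'(s)/o(s)\ge1$, and
\[
s\,\frac{d}{ds}\log\frac\rho r=\nu f-g,\qquad s\,\frac{d}{ds}\log\frac gf=\rho-\nu r.
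\]
The first expression is positive at $s_b$, where $f>g$. The second is negative at $s_v$, where $\rho<r$. Hence $s_b=K$ and $s_v=1$. Put $x=r(1)$. Then $g(1)=c(1-x)$, and Bernoulli's inequality gives $\rho(K)=c\,r(K)\ge cx^K$. Comparing \eqref{eq:curve} with \eqref{eq:root} yields $c\le c_K(x)$.

\emph{Step 2: the lower bound $\Lambda_+$.} Fix $0<x<1$, and put $c=c_K(x)$, $\rho_0=cx^K$ and $g_0=c(1-x)$. By \eqref{eq:root} and \eqref{eq:curve}, the point $(\rho_0,g_0)$ and all ridge points $(\rho(K),g(1))$ lie on the graph of the decreasing convex function $\rho\mapsto(1-\rho)/(1+(K-1)\rho)$. The tangent at $\rho_0$ provides $A>0$ such that
\[
A\rho(K)+g(1)\ge M:=A\rho_0+g_0\qquad\text{for every }\lambda.
\]
Let $Q(f)=(A/\rho_0)r(K)^2+f(1)^2/g_0$. By the Cauchy--Schwarz inequality, $Q\ge M$ on ridge filters. The exponential filter $1-x^s$ has $Q=M/c^2$. Lemma~\ref{lem:realize} gives $\Lambda(K)\ge c^2$, and hence $\Lambda(K)\ge\Lambda_+(K)$.

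\emph{Step 3: the lower bound $\Lambda_-$.} Let $Q(f)=r(1)^2+f(K)^2$. Its infimum over IR is at most $1/2$ by \eqref{eq:constant}. For ridge, $\rho(1)g(K)=K\omega/(K-1)$, so
\begin{equation}\label{eq:ridgeQ}
Q(g)=1+\omega^2-\frac{2\omega}{K-1}.
\end{equation}
If $K\le4$, then \eqref{eq:omega} gives $(K-1)\omega\le(\sqrt K-1)^2\le1$. Thus \eqref{eq:ridgeQ} decreases in $\omega$ and is smallest at $\lambda=\sqrt K$, where it equals $\Lambda_-(K)/2$. This proves $\Lambda(K)\ge\Lambda_-(K)$.

If $K\ge4$, we show instead that $\Lambda_+\ge\Lambda_-$. Put $k=\sqrt K\ge2$, $x=1-1/k$ and $c=2k/(k+1)$. The left side of \eqref{eq:root} is at most one exactly when $2k(2k-1)x^K\le k-1$. This holds because
\[
\frac{2k(2k-1)}{k-1}\,x^K\le6k\,e^{-k-1/2}\le12e^{-5/2}<1.
\]
Hence $c_K(x)^2\ge c^2=\Lambda_-(K)$.

\emph{Step 4: asymptotics.} Write $x=e^{-z/K}$. At $z=2\log K$ we have $1-x\sim2K^{-1}\log K$ and $Kx^K=o(1-x)$, so $c_K(x)\sim K/(2\log K)$. Conversely, \eqref{eq:root} implies
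\[
1/c_K(x)\ge\max\left\{x^K,\ \sqrt{(K-1)(1-x)x^K},\ 1-x\right\}.
\]
Fix $0<\delta<1$ and let $K$ be large. If $z\le1$, the first term is at least $1/e$. If $1\le z\le(2-\delta)\log K$, the second is at least $\frac12K^{-1+\delta/2}$. For larger $z$, the third is at least $(2-\delta-o(1))K^{-1}\log K$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Comparison with exponential regularization}

\subsection{A bound for each order}

We first prove a bound that does not involve the condition number. It starts from the classical identity $(1+s)^{-\eta}=\E e^{-sS}$, where $S$ has the gamma distribution with shape $\eta$ and unit scale.

\begin{proposition}[Order-dependent bound]\label{prop:order}
For every problem and all $\zeta,\eta>0$,
\[
R_\infty^*\le\left(1+\frac1{\eta+\max\{1,\eta\}}\right)R(f_{\zeta,\eta}).
\]
\end{proposition}
\begin{proof}
We establish \eqref{eq:cert} for all $s>0$. By rescaling $s$ and $T$, we may take $\zeta=1$. Let $S,S'$ be independent gamma variables of shape $\eta$ and put $G=(S+S')/2$. Then $\E e^{-2xG}=(1+x)^{-2\eta}$ and
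\[
F(x):=\E(1-e^{-xG})^2=1-2(1+x/2)^{-2\eta}+(1+x)^{-2\eta}.
\]
The function $t\mapsto(1-e^{-xt})/t=\int_0^xe^{-zt}\,dz$ is log-convex, so
\[
(1-e^{-xS})(1-e^{-xS'})\ge\frac{SS'}{G^2}(1-e^{-xG})^2.
\]
The ratio $SS'/G^2$ is a function of the beta variable $S/(S+S')$. It is therefore independent of $G$, and its mean is $\E SS'/\E G^2=2\eta/(2\eta+1)$. Taking expectations gives
\begin{equation}\label{eq:F}
F(x)\le\left(1+\frac1{2\eta}\right)\left[1-(1+x)^{-\eta}\right]^2.
\end{equation}
For $\eta\ge1$, the choice $T=G$ proves the claim.

Now let $\eta<1$. Put $C=(2+\eta)/(1+\eta)$, $\alpha=C^{-1/(2\eta)}<1$, $T=\alpha G$ and $x=\alpha s$. Then
\[
\E e^{-2Ts}=(1+x)^{-2\eta}\le(\alpha+x)^{-2\eta}=C\,r(s)^2.
\]
It remains to prove $F(x)\le Cf(s)^2$.

\emph{Case 1: $x\ge3$.} The function
\[
x^{2\eta}[1-F(x)]=\left(\frac x{1+x}\right)^{2\eta}\left[2\left(\frac{1+x}{1+x/2}\right)^{2\eta}-1\right]
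\]
is a product of positive increasing factors. Its value at $x=3$ is
\[
2(36/25)^\eta-(9/16)^\eta\ge2(1+\eta/3)-(1-7\eta/16)\ge1+\eta.
\]
Since $x^{-2\eta}\ge Cr(s)^2$, it follows that $F(x)\le1-(2+\eta)r(s)^2$. Because $1/C+1/(2+\eta)=1$, the Cauchy--Schwarz inequality gives $Cf^2+(2+\eta)r^2\ge(f+r)^2=1$. Hence $F(x)\le Cf(s)^2$.

\emph{Case 2: $x\le3$.} Let
\[
J(x)=\frac{1-(1+x/\alpha)^{-\eta}}{1-(1+x)^{-\eta}},
\]
whose numerator is $f(s)$. By \eqref{eq:F}, it suffices to show that
\begin{equation}\label{eq:J}
J(x)^2\ge\frac1C\left(1+\frac1{2\eta}\right)=1+\frac{1-\eta}{2\eta(2+\eta)}.
\end{equation}
The numerator and denominator of $J$ vanish at zero, and the ratio $\alpha^\eta[(1+x)/(\alpha+x)]^{\eta+1}$ of their derivatives decreases. Thus $J$ decreases, and we need only consider $x=3$. The arithmetic--geometric mean inequality gives $1+3/\alpha\ge4\alpha^{-3/4}$, so
\[
(1+3/\alpha)^{-\eta}\le4^{-\eta}C^{-3/8}\le4^{-\eta}\left(1-\frac3{8(2+\eta)}\right).
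\]
The function $(4^\eta-1)/\eta$ is convex, with values $\log4<3/2$ at zero and $3$ at one. Hence $4^\eta-1\le\frac32\eta(1+\eta)$, and
\[
J(3)\ge1+\frac3{8(2+\eta)(4^\eta-1)}\ge1+\frac1{4\eta(2+\eta)(1+\eta)}\ge1+\frac{1-\eta}{4\eta(2+\eta)}.
\]
Squaring proves \eqref{eq:J}.
\end{proof}

\subsection{The exact gain over the exponential limit}

On $(1,\infty)$ the function $K^{-K/(K-1)}$ decreases and $(K-2)/(K-1)$ increases. They cross once, at $K_0\approx2.297$.

\begin{proposition}[Exact gain over the exponential filter]\label{prop:exp}
For every $K>1$, $\Gamma(K)$ is given by \eqref{eq:Gamma}.
\end{proposition}
\begin{proof}
For an exponential filter put $x=e^{-t}$, so that $r(1)=x$ and $f(K)=1-x^K$. The concave function $1+x-x^K$ is largest at $x_1=K^{-1/(K-1)}$, with value
\[
\gamma=1+x_1-x_1^K=1+(K-1)x_1^K.
\]
For $K>2$, also define
\[
\tau=\frac1K\log\frac{K-1}{K-2},\qquad x_2=e^{-\tau},\qquad L=\frac K{K-1}\,x_2^{K-2}.
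\]
Differentiation shows that $2x^{K-2}-x^{2K-2}$ has its unique maximum on $[0,1]$ at $x_2$, with value $L>1$. Therefore
\begin{equation}\label{eq:bitangent}
Lx^2+(1-x^K)^2\ge1\quad\text{on }[0,1],\qquad\text{with equality at }x=0\text{ and }x=x_2.
\end{equation}
We must show that $\Gamma(K)=\gamma^2$ for $K\le K_0$ and $\Gamma(K)=1+1/L$ for $K>K_0$. Note that $K\le K_0$ if and only if $x_1^K\ge(K-2)/(K-1)$. In particular, $x_1<x_2$ when $K>K_0$.

\emph{Step 1: lower bounds.} For $K>K_0$, take $Q(f)=Lr(1)^2+f(K)^2$. By \eqref{eq:bitangent}, $Q\ge1$ on exponential filters. By \eqref{eq:constant}, its infimum over IR is at most $L/(L+1)$. Lemma~\ref{lem:realize} gives $\Gamma(K)\ge1+1/L$.

For $K\le K_0$, take $Q(f)=r(1)^2/x_1+f(K)^2/(1-x_1^K)$. Its infimum over IR is at most $1/\gamma$. On exponential filters it equals
\[
q(x)=\frac{x^2}{x_1}+\frac{(1-x^K)^2}{1-x_1^K},\qquad\text{with}\qquad
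\frac{q'(x)}{2x}=\frac1{x_1}-\frac{K\,x^{K-2}(1-x^K)}{1-x_1^K}.
\]
We have $q(x_1)=\gamma$ and $q'(x_1)=0$. If $K\le2$, then $x^{K-2}(1-x^K)$ decreases, so $x_1$ minimizes $q$. If $2<K\le K_0$, this function increases and then decreases, with its peak at $x^K=(K-2)/(2K-2)<x_1^K$. The signs of $q'$ are then $+,-,+$, and the minimum is at $0$ or $x_1$. The inequality $q(0)\ge q(x_1)$ reads $1\ge(1-x_1^K)(1+(K-1)x_1^K)$, which is equivalent to $x_1^K\ge(K-2)/(K-1)$. In both cases $\min q=\gamma$, so $\Gamma(K)\ge\gamma^2$.

\emph{Step 2: balanced times.} Fix an IR filter $f$. For a random time $T$, put
\[
b(s)=\left(\E e^{-2Ts}\right)^{1/2},\qquad w(s)=\left(\E(1-e^{-Ts})^2\right)^{1/2}.
\]
Call $T$ balanced if the maxima of $b/r$ and $w/f$ over $[1,K]$ have a common value $c$. In that case $R_\infty^*\le c^2R(f)$ by \eqref{eq:cert}. Since $w=0$ when $T=0$ and $b=0$ when $T=\infty$, every continuous path of distributions from $T=0$ to $T=\infty$ contains a balanced one. Let $s_b$ and $s_v$ attain the two maxima. If $s_b\le s_v$, then $r(s_b)+f(s_v)\ge1$, so $c\le b(s_b)+w(s_v)$ and hence
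\begin{equation}\label{eq:balanced}
c\le b(1)+w(K).
\end{equation}

Inequality \eqref{eq:balanced} holds for every balanced deterministic time $t$. Its right side is then $1+e^{-t}-e^{-tK}\ge1$, so we may assume $c>1$. This gives
\[
\frac{-\log r(s_b)}{s_b}>t>\frac{-\log r(s_v)}{s_v}.
\]
The function $-s^{-1}\log r(s)=\eta s^{-1}\log(1+s/\zeta)$ decreases, so $s_b<s_v$, as required. The path of deterministic times now gives $\Gamma(K)\le\gamma^2$, which settles the case $K\le K_0$.

\emph{Step 3: $K>K_0$ and $\eta\le\tau$.} We use a different path. First let a deterministic time increase from $0$ to $\tau$. Then let $T=\tau$ with probability $\pi$ and $T=\infty$ otherwise, with $\pi$ decreasing from one to zero. On the second part, the equality cases in \eqref{eq:bitangent} give $Lb(1)^2+w(K)^2=1$, and therefore
\begin{equation}\label{eq:CS}
b(1)+w(K)\le\sqrt{1+1/L}.
\end{equation}
On the first part $x=e^{-t}\ge x_2>x_1$, so $1+x-x^K\le1+x_2-x_2^K$. The right side is the value of $b(1)+w(K)$ at $\pi=1$, so \eqref{eq:CS} holds along the whole path.

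Choose a balanced point of the path. If it lies on the first part, \eqref{eq:balanced} holds by Step~2. If it lies on the second, then
\[
b(s)/r(s)=\sqrt\pi\,e^{-\tau s}(1+s/\zeta)^\eta.
\]
This is nonincreasing on $[1,K]$ because $\eta/(\zeta+s)<\eta\le\tau$. We may thus take $s_b=1\le s_v$, and \eqref{eq:balanced} holds again. Hence $R_\infty^*\le(1+1/L)R(f)$.

\emph{Step 4: $K>K_0$ and $\eta>\tau$.} Proposition~\ref{prop:order} gives $R_\infty^*\le[1+1/(1+\tau)]R(f)$, so it suffices to prove $L\le1+\tau$. Put $m=[(K-1)(K-2)]^{-1/2}$. Differentiating in $K$ gives $(\log L)'=-2\tau/K$ and $\tau'=-(\tau+m^2)/K$, so
\begin{equation}\label{eq:Ltau}
\frac d{dK}\log\frac{1+\tau}L=-\frac{m^2-\tau-2\tau^2}{K(1+\tau)}.
\end{equation}
The logarithmic mean of $K-1$ and $K-2$ is at least their geometric mean, which says that $\tau\le m/K$. Also $1/m\le K-3/2\le K-2/K$. Consequently
\[
\tau+2\tau^2\le\frac{m^2}K\left(\frac1m+\frac2K\right)\le m^2.
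\]
By \eqref{eq:Ltau}, $(1+\tau)/L$ is nonincreasing in $K$. It tends to one as $K\to\infty$, so it is at least one.
\end{proof}

\begin{corollary}[The value of orders below one]\label{cor:two}
Let $R_{\ge1}^*$ be the infimum of the risk over IR filters with $\eta\ge1$. In every problem,
\[
R_{\ge1}^*\le R_\infty^*<2R_\IR^*.
\]
The supremum of $R_{\ge1}^*/R_\IR^*$ over all problems equals $2$.
\end{corollary}
\begin{proof}
The first inequality holds because exponential filters are limits of high-order IR filters. The second holds because $\Gamma$ is nondecreasing and $L>1$. For sharpness, take $Q(f)=r(1)^2+f(K)^2$. Given a filter of order $\eta\ge1$, let $g$ be the ridge filter with $g(1)=f(1)$. Convexity of the odds gives $f(K)\ge g(K)$, so $Q(f)\ge Q(g)\ge1-(K-1)^{-2}$ by \eqref{eq:ridgeQ}. The infimum over all of IR is at most $1/2$. Apply Lemma~\ref{lem:realize} and let $K\to\infty$.
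\end{proof}

\begin{remark}[The transition at $K_0$]
In the extremal problems, the signal lies in the weakest directions and almost all the variance comes from the strongest. A flat filter is then useful, and IR supplies one as $\eta\to0$. For $K<K_0$, the limiting risk $Q$ of gradient flow has a single best stopping time. For $K>K_0$ it has two, since stopping at time $\tau$ is exactly as good as never stopping. This is why Step~3 uses a random time.
\end{remark}

\subsection{Ridge and iterated Tikhonov schedules}

Nonstationary iterated Tikhonov regularization \cite{Hanke1998} uses its own penalty $\zeta_i$ at step $i$. Its filters, and all IR filters with $\eta\ge1$, have the form
\begin{equation}\label{eq:schedule}
r(s)=\prod_{i=1}^k(1+s/\zeta_i)^{-\eta_i},\qquad k\ge1,\quad\zeta_i>0,\quad\eta_i\ge1.
\end{equation}

\begin{proposition}[Orders at least one]\label{prop:classical}
In every problem, every filter of the form \eqref{eq:schedule} satisfies
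\[
R_\infty^*\le1.21\,R(f).
\]
In particular, $R_\infty^*\le1.21\,R_1^*$. Conversely, there is a problem with $s_1/s_p=4$ in which $R_\infty^*>1.203\,R_1^*$.
\end{proposition}
\begin{proof}
The upper bound is proved in the Appendix. For the lower bound, take
\[
Q(f)=92\,r(1)^2+45\,f(2)^2+27\,f(4)^2.
\]
For an exponential filter, with $x=e^{-2t}$,
\[
Q=92x+45(1-x)^2+27(1-x^2)^2=72+x(3x-1)^2(3x+2)\ge72.
\]
Ridge with $\zeta=5/7$ has
\[
Q=92(5/12)^2+45(14/19)^2+27(28/33)^2<59.843.
\]
Since $72/59.843>1.203$, Lemma~\ref{lem:realize} with large $N$ gives the required problem.
\end{proof}

\begin{remark}[Prediction risk]
The upper bounds use only that \eqref{eq:risk} is a nonnegative combination of the numbers $r(s_j)^2$ and $f(s_j)^2$. The in-sample risk $\E\|X(\widehat\beta_f-\beta)\|^2$ has the same form. Lemma~\ref{lem:realize} holds for it with multiplicities $\lfloor NB_i\rfloor+1$, signal energies $A_i/d_i$ and error at most $\ell/N$. All the constants above are therefore the same for in-sample prediction. We make no claim about out-of-sample risk at a fixed signal, which need not have this form.
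\end{remark}

\section{Feasible tuning}

The error of estimating two parameters does not remove the gains in our examples. Suppose that $\sigma_\varepsilon^2$ is known. As in \cite[Section~4.1]{Vasilaky2026}, let $\widehat R(f)$ be \eqref{eq:risk} with $a_j^2$ replaced by its unbiased estimate $(z_j^2-\sigma_\varepsilon^2)/s_j$.

\begin{proposition}[Plug-in tuning in the extremal problems]\label{prop:feasible}
Fix $Q$ and consider the problems constructed in Lemma~\ref{lem:realize}, with $N\to\infty$. Every measurable data-driven choice $\widehat f$ from a family $\mathcal F$ of filters satisfies
\[
\E\|\widehat\beta_{\widehat f}-\beta\|^2\ge\inf_{\mathcal F}Q-O(N^{-1/2}).
\]
If $\widehat R(\widehat f)\le\inf_{\mathcal F}\widehat R+1/N$, then also $\E\|\widehat\beta_{\widehat f}-\beta\|^2\le\inf_{\mathcal F}Q+O(N^{-1/2})$.
\end{proposition}
\begin{proof}
Put $\xi_j=u_j^\top\varepsilon$. Both $\|\widehat\beta_f-\beta\|^2-R(f)$ and $\widehat R(f)-R(f)$ are linear combinations of the $2\ell$ centered variables
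\[
\sum_{j:\,s_j=d_i}a_j\xi_j,\qquad\sum_{j:\,s_j=d_i}(\xi_j^2-\sigma_\varepsilon^2),
\]
with coefficients bounded uniformly in $f$ and $N$. Each variable has variance $O(1/N)$, because $\sigma_\varepsilon^2=1/N$ and $p=O(N)$. Hence the supremum over $f$ of the absolute value of each difference has expectation $O(N^{-1/2})$. Both claims follow, since $R-Q=O(1/N)$ uniformly in $f$.
\end{proof}

Plug-in IR therefore approaches the factors $\Lambda(K)$ and $\Gamma(K)$ against every tuning rule for ridge and for the exponential filter, respectively. This is a statement about the extremal problems and is not a guarantee for plug-in tuning in general.

\section{Numerical values}

Table~\ref{tab:values} evaluates the two formulas. Percentage gains are reductions in risk, as in \cite{Vasilaky2026}.

\begin{table}[htbp]
\centering
\caption{Suprema of the oracle gains of IR when $s_1/s_p\le K$ (rounded).}
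\label{tab:values}
\small
\begin{tabular}{rcccc}
\toprule
$K$ & $\Lambda(K)$ & Gain over ridge (\%) & $\Gamma(K)$ & Gain over exponential (\%)\\
\midrule
2 & 1.37 & 27 & 1.5625 & 36.0\\
4 & 2.11 & 53 & 1.9186 & 47.9\\
10 & 4.90 & 80 & 1.9889 & 49.7\\
100 & 106 & 99 & 1.9999 & 50.0\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds also turn a one-dimensional search into a limit on much larger searches. For the Phillips problem, \cite{Vasilaky2026} reports oracle mean squared errors of $3.948\times10^{-5}$ for ridge and $2.696\times10^{-5}$ for the exponential filter, a gain of $31.7\%$. Given these values, Proposition~\ref{prop:classical} shows that no deterministic schedule of Tikhonov iterations, of any length, gains more than $43.6\%$.

\section{Conclusion}

For coefficient risk under a fixed full-rank design, the largest oracle gains of Inclusive Ridge are determined at every condition number. The gain over ridge grows like $K^2/(4\log^2K)$, and for $K\ge4$ its supremum is already reached by the exponential filter. The gain over the exponential filter stays below two, and its supremum is reached at the opposite end of the family, as $\eta\to0$. Classical iteration improves on the exponential filter by a factor of at most $1.21$, however many penalties are tuned.

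Two questions remain open. We have located the best constant in Proposition~\ref{prop:classical} only within the interval $(1.203,1.21]$. Our extremal problems also use eigenvalues of large multiplicity, so smaller constants may hold for a fixed dimension or a prescribed spectrum.

\section{Appendix}

\textbf{Proof of the upper bound in Proposition~\ref{prop:classical}.}
\begin{proof}
We establish \eqref{eq:cert} with $C=1.21$ for all $s>0$. After reordering and rescaling, assume $1=\zeta_1\le\zeta_i$ for all $i$. Let $T_0$ equal $0.36$ with probability $8/15$ and $1.25$ with probability $7/15$, and put
\[
\phi(s)=\E e^{-sT_0}=\tfrac8{15}e^{-0.36s}+\tfrac7{15}e^{-1.25s}.
\]
The proof uses finitely many evaluations of elementary functions, listed below, with analytic bounds between the evaluation points.

\emph{Step 1: ridge.} We claim that
\begin{equation}\label{eq:H}
H_b(s):=(1+s)^2\phi(2s)\le1.21,\qquad
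H_v(s):=(1+s)^2\,\frac{1-2\phi(s)+\phi(2s)}{s^2}\le1.21.
\end{equation}
The fraction in $H_v$ equals $\E\bigl(\int_0^{T_0}e^{-st}\,dt\bigr)^2$, which also defines it at $s=0$. Thus each of the two functions is $(1+s)^2$ times the Laplace transform of a positive measure, and such a transform is log-convex.

Hoeffding's lemma \cite{Hoeffding1963} states that $\log\E e^Y\le\E Y+d^2/8$ when $Y$ takes values in an interval of length $d$. Let $0\le s'<s''$ and $s=(1-\mu)s'+\mu s''$ with $0\le\mu\le1$. Applied to a two-point variable, the lemma gives
\[
\log(1+s)\le(1-\mu)\log(1+s')+\mu\log(1+s'')+\frac18\log^2\frac{1+s''}{1+s'}.
\]
Combining this with log-convexity, we find for $H=H_b$ or $H=H_v$ that
\begin{equation}\label{eq:interp}
\max_{[s',s'']}H\le\max\{H(s'),H(s'')\}\exp\left(\frac14\log^2\frac{1+s''}{1+s'}\right).
\end{equation}
The following values are rounded upward.
\begin{center}
\small
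\begin{tabular}{lcccccccc}
\toprule
$s$ & 0 & 0.5 & 0.8 & 1 & 1.25 & 1.5 & 1.8 & \\
$H_b(s)$ & 1 & 1.139 & 1.177 & 1.192 & 1.202 & 1.201 & 1.185 & \\
\midrule
$s$ & 0 & 0.5 & 1 & 1.4 & 1.7 & 2 & 2.4 & 2.8\\
$H_v(s)$ & 0.799 & 1.038 & 1.146 & 1.182 & 1.195 & 1.201 & 1.204 & 1.205\\
\midrule
$s$ & 3.3 & 3.8 & 4.4 & 5.1 & 5.9 & 6.8 & 8 & 10\\
$H_v(s)$ & 1.205 & 1.205 & 1.205 & 1.205 & 1.203 & 1.200 & 1.192 & 1.176\\
\bottomrule
\end{tabular}
\end{center}
For $H_b$ on $[0.8,1.8]$ and $H_v$ on $[1.4,6.8]$, consecutive nodes satisfy $(1+s'')/(1+s')\le17/15$. There the right side of \eqref{eq:interp} is at most $1.205\times1.004<1.21$. On the two remaining intervals for $H_b$ it is below $1.19$. On the five remaining intervals for $H_v$ it is below $1.09$, $1.18$, $1.20$, $1.207$ and $1.205$, in order.

For $s\ge1.8$, $H_b$ decreases, because $(1+s)e^{-ts}$ decreases once $1+s\ge1/t$ and $2.8>1/0.36$. For $s\ge10$, $H_v(s)\le(1+1/s)^2\le1.21$. This proves \eqref{eq:H}, which is \eqref{eq:cert} for ridge with $T=T_0$.

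\emph{Step 2: an auxiliary inequality.} We claim that
\begin{equation}\label{eq:W}
W(s):=(1+s)\phi(s)-(1-0.21s)(1+s/4)\ge0\qquad(s\ge0).
\end{equation}
By Jensen's inequality and \eqref{eq:H}, $1-\phi(s)\le1.1s/(1+s)$. Hence $W(s)\ge s(0.0525s-0.14)$, which is positive for $s\ge3$.

The second derivative of $(1+s)e^{-ts}$ in $s$ is $te^{t-z}(z-2)$ with $z=t(1+s)$, and this is at most $te^{t-3}$. Therefore $W''\le\E T_0e^{T_0-3}+0.105<1/4$. On any interval $[s',s'']$, it follows that $W$ is at least its chord minus $(s-s')(s''-s)/8$. We have $W(0)=0$, and the values of $W$ at $s=0.5,1,1.5,2,2.5,3$ exceed
\[
0.036,\quad0.024,\quad0.014,\quad0.023,\quad0.058,\quad0.120.
\]
Thus $W(s)\ge0.072s-s/16\ge0$ on $[0,0.5]$, and $W\ge0.014-1/128>0$ on $[0.5,3]$.

\emph{Step 3: the remaining factors.} Put $\delta_1=\eta_1-1$ and $\delta_i=\eta_i$ for $i\ge2$. Let $G_i$ be gamma variables of shape $2\delta_i$ and unit scale, independent of one another and of $T_0$, with $G_1=0$ if $\delta_1=0$. Set
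\[
G=\sum_i\frac{G_i}{2\zeta_i},\qquad T=T_0+G.
\]
Fix $s>0$ and write
\[
x=\prod_i(1+s/\zeta_i)^{-\delta_i}\in(0,1],\qquad\theta=\frac{4+2s}{4+s}\in(1,2).
\]
Then $r(s)=x/(1+s)$ and $\E e^{-2sG}=x^2$. The first inequality in \eqref{eq:cert} follows from $H_b\le C$.

The function $h(z)=(2+z)z^{-1}\log(1+z)$ increases, since it equals $\psi\coth(\psi/2)$ with $\psi=\log(1+z)$. The inequality $h(z/2)\le h(z)$ gives
\[
2\log(1+z/2)\le\frac{4+2z}{4+z}\log(1+z)\le\theta\log(1+z)\qquad(0<z\le s).
\]
Applying this with $z=s/\zeta_i$ yields $\E e^{-sG}\ge x^\theta$. Consequently
\[
Cf(s)^2-\E(1-e^{-sT})^2\ge D(x):=C\left(1-\frac x{1+s}\right)^2-1+2\phi(s)x^\theta-\phi(2s)x^2.
\]

\emph{Step 4: $D\ge0$ on $(0,1]$.} Keep $s$ fixed and regard $x$ as a free variable. The bound $H_v\le C$ says that $D(1)\ge0$, so it suffices to show that $D(x)/x^2$ is nonincreasing. Differentiation gives
\[
-\frac{x^3}2\frac d{dx}\frac{D(x)}{x^2}=0.21-\frac{1.21x}{1+s}+(2-\theta)\phi(s)x^\theta.
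\]
Since $x^\theta\ge1+\theta(x-1)$, the right side is bounded below by an affine function of $x$. The values of that function at $x=0$ and $x=1$ are
\[
0.21-\frac{4s\,\phi(s)}{(4+s)^2}\qquad\text{and}\qquad\frac{4W(s)}{(4+s)(1+s)}.
\]
The first is positive, because the subtracted term is at most $4/25$ for $s\le1$ and at most $\phi(1)/4<0.13$ for $s\ge1$. The second is nonnegative by \eqref{eq:W}. Hence $D\ge0$, and the second inequality in \eqref{eq:cert} holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ali2019}
A.~Ali, J.~Z. Kolter and R.~J. Tibshirani.
A continuous-time view of early stopping for least squares.
In \emph{Proceedings of AISTATS}, 2019. arXiv:1810.10082.

\bibitem{Cui2026}
G.~Cui and Y.~Yang.
Model selection and averaging: signal strength, ordering, and oracle risks.
arXiv:2611.29189, 2026.

\bibitem{Dhillon2013}
P.~S. Dhillon, D.~P. Foster, S.~M. Kakade and L.~H. Ungar.
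A risk comparison of ordinary least squares vs ridge regression.
\emph{Journal of Machine Learning Research}, 14:1505--1511, 2013.

\bibitem{Engl1996}
H.~W. Engl, M.~Hanke and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{Hanke1998}
M.~Hanke and C.~W. Groetsch.
Nonstationary iterated Tikhonov regularization.
\emph{Journal of Optimization Theory and Applications}, 98:37--53, 1998.

\bibitem{Hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Hoerl1970}
A.~E. Hoerl and R.~W. Kennard.
Ridge regression: biased estimation for nonorthogonal problems.
\emph{Technometrics}, 12:55--67, 1970.

\bibitem{Kim2026}
J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee and J.~Wu.
Principal component regression dominates all monotone spectral filters for linear regression.
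arXiv:2609.39440, 2026.

\bibitem{Vasilaky2026}
K.~N. Vasilaky and W.~Vasilaky.
Spectral regularization beyond ridge regression.
arXiv:2611.30440, 2026.

\bibitem{Wu2025}
J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee and B.~Yu.
Risk comparisons in linear regression: implicit regularization dominates explicit regularization.
arXiv:2509.17251, 2025.

\bibitem{Xu2022}
W.~Xu and X.~Zhang.
From model selection to model averaging: a comparison for nested linear models.
arXiv:2202.11978, 2022.

\end{thebibliography}

\end{document}
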